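# Which madograms survive the loss of the dates? A dichotomy for unlinked records with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ records with entries missing completely at random, every pattern of missingness having positive probability. The margins and the pattern probabilities are known. The dates are lost, so that only the $d$ marginal empirical distribution functions and their sample sizes remain. We prove that a continuous functional of an extreme value copula can be estimated consistently from such data if and only if it depends on the bivariate margins alone. Thus the $\lambda$-FMadogram can be estimated, and no madogram involving three or more stations can.

This follows from an exact contiguity criterion. Call a copula regular if each $m$-variate margin, $m\ge2$, has a density in weak $L^{m/(m-1)}$. A regular copula $C_0$ and an arbitrary copula $C_1$ give mutually contiguous data if and only if $C_1$ is regular and their bivariate densities differ by square integrable functions. For extreme value copulas, regularity becomes an integral test on the spectral densities, and a consistent test exists whenever the criterion fails.

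---

**Condition 1.** *The vectors $X_1,\dots,X_T$ are independent, with coordinates indexed by $D=\{1,\dots,d\}$, $d\ge 2$. They have a common copula $C$ and known continuous margins $F_1,\dots,F_d$.*

**Condition 2.** *The sets $O_t\subset D$ of coordinates observed at time $t$ are i.i.d. and independent of the $X_t$. The probabilities $q_B=\mathbb P(O_t=B)$ are known, and $q=\min_{B\subset D}q_B>0$.*

Condition 2 holds, for instance, if the stations fail independently with known probabilities in $(0,1)$. We put $U_{t,j}=F_j(X_{t,j})$ and $p_J=\mathbb P(O_t\supset J)$. Copulas are identified with measures, and $C_J$ is the margin of $C$ on $J\subset D$.

**Definition 1.** *An extreme value copula has the form $C(e^{-z_1},\dots,e^{-z_d})=e^{-\ell(z)}$, where $\ell(z)=\int\max_j(w_jz_j)\,H(dw)$ and the spectral measure $H$ on the unit simplex satisfies $\int w_j\,H(dw)=1$ for all $j$. Its Pickands function $A$ is the restriction of $\ell$ to the simplex, and $A_{jk}(\lambda)=\ell((1-\lambda)e_j+\lambda e_k)$. The $\lambda$-FMadogram [NGCD09] and the $w$-madogram [MPN+17] are*

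$$\nu_{jk}(\lambda)=\tfrac12\mathbb E\big|U_j^{\lambda}-U_k^{1-\lambda}\big|=\frac{A_{jk}(\lambda)}{A_{jk}(\lambda)+\lambda(1-\lambda)}-\frac{3}{2(1+\lambda)(2-\lambda)},$$

$$\nu(w)=\mathbb E\Big[\max_jU_j^{1/w_j}-\frac1d\sum_jU_j^{1/w_j}\Big]=\frac{A(w)}{1+A(w)}-\frac1d\sum_j\frac{w_j}{1+w_j}.$$

**Definition 2.** *The unlinked records are the point measure*

$$\xi_T=\sum_{t=1}^T\sum_{j\in O_t}\delta_{(j,U_{t,j})}\quad\text{on }D\times[0,1].$$

*Its law is denoted by $\mathbb P^T_C$.*

Observing $\xi_T$ amounts to observing the size and the empirical distribution function of each record. The hybrid estimators of [Seg14], of the note [Note] from which we start, and of [BDLT22] combine these marginal functions with a joint one, computed from the complete rows. However, Lemma 4 of [Note] shows that the limits of two marginal empirical processes have covariance proportional to $C(u,v)-uv$. The marginal ingredients therefore carry some of the dependence. We ask exactly how much: *which madograms can be estimated without the joint empirical distribution function?*

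For two records, such data are called a broken sample [DFG71, DG80]. The sharpest earlier criterion that we know is the following one. For equal sample sizes, its impossibility part is due to Bai and Hsing [BH05], who conjectured the converse.

**Proposition 1** (Theorem 2 of [JWX25])**.** *Suppose that $n$ values of $X$ and $\alpha n$ values of $Y$ are observed, $0<\alpha\le1$, the latter being paired with an unknown subsample of the former. Independence can be tested consistently against a fixed law $P_{X,Y}$ if and only if $\chi^2(P_{X,Y}\|P_X\otimes P_Y)=\infty$, or $\alpha=1$ and the maximal correlation is $1$.*

The later works [GWX26] and [BSS26] treat hidden linear dependence and repeated batches, again for two samples. Our question involves any number of records. It also requires comparing two dependent laws which may both be asymptotically singular with respect to independence, so that second moments under independence are of no use. Theorem 1 gives the criterion in this setting, Theorem 2 specialises it to extreme value copulas, and Theorem 3 answers the question. Proposition 1 concerns another sampling scheme, and we neither use nor recover it.

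**Definition 3.** *For $|J|=m\ge2$, let $r_J=m/(m-1)$. A copula is regular if each such $C_J$ has a density $c_J$ in weak $L^{r_J}$, that is, $\sup_{t>0}t^{r_J}\,\mathrm{Leb}\{c_J>t\}<\infty$.*

The letter $K$ denotes constants that do not depend on $T$ or on truncation levels. If $f\ge0$ is in weak $L^{r_J}$, integrating its tail gives

$$\int f1_{\{f>t\}}\le Kt^{-1/(m-1)},\qquad\text{and, if }m\ge3,\qquad\int f^21_{\{f\le t\}}\le Kt^{(m-2)/(m-1)}.\tag{1}$$

The exponent has a simple meaning. Among the $m$-tuples formed by taking one value from each record in $J$, the true rows have intensity of order $Tc_J$, and tuples from distinct dates have intensity of order $T^m$. A true row stands out when $c_J>T^{m-1}$. Regularity says that the expected number of such rows stays bounded.

We write $P_T\triangleleft Q_T$ (contiguity) if $Q_T\Phi_T\to0$ implies $P_T\Phi_T\to0$ for all $[0,1]$-valued statistics $\Phi_T$. Given two copulas $C_0,C_1$, let $\mathrm{TV}_T$ be the total variation distance between $\mathbb P^T_{C_0}$ and $\mathbb P^T_{C_1}$. A consistent test exists exactly when $\mathrm{TV}_T\to1$. Whenever the densities exist, we put

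$$f_J=c_{0,J}+c_{1,J},\qquad g_J=c_{1,J}-c_{0,J},$$

so that $f_J=2$ for singletons.

We begin with two statistics, one for pairs and one for larger sets.

**Lemma 1.** *Let $J=\{j,k\}$, and let $\varphi$ be a bounded Borel function on $[0,1]^2$ with zero integral in each variable. The function of $\xi_T$ given by*

$$V_T(\varphi)=\frac1T\sum_{s,t=1}^T1_{\{j\in O_s,\,k\in O_t\}}\varphi(U_{s,j},U_{t,k})$$

*satisfies*

$$\mathbb EV_T(\varphi)=p_J\int\varphi\,dC_J,\qquad Var\,V_T(\varphi)\le2\|\varphi\|_2^2+\frac1T\int\varphi^2dC_J.\tag{2}$$

*If the signed measure $C_{1,J}-C_{0,J}$ has no square integrable density, then $\mathrm{TV}_T\to1$.*

*Proof.* A term with $s\ne t$ has conditional mean zero given either of its two rows. It is thus uncorrelated with every other term except the one indexed by $(t,s)$. This gives (2).

Under the last assumption, the Riesz theorem provides, for each $R$, a continuous $\varphi$ with $\|\varphi\|_2\le1$ and $\int\varphi\,d(C_{1,J}-C_{0,J})\ge R$. Centring $\varphi$ in each variable preserves this integral and does not increase the norm. By Chebyshev's inequality, $\liminf\mathrm{TV}_T\ge1-16/(p_JR)^2$. □

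For an arbitrary copula, let $c_J$ be the density of the absolutely continuous part of $C_J$, redefined as $+\infty$ on a null set carrying the singular part. Put

$$\tau_J(C,t)=t^{1/(|J|-1)}\,C_J\{c_J>t\}.$$

By (1) and the inequality $\mathrm{Leb}\{c_J>t\}\le t^{-1}C_J\{c_J>t\}$, this is bounded as $t\to\infty$ if and only if $C_J$ has a density in weak $L^{r_J}$.

**Lemma 2.** *Let $C_0$ be regular and $|J|=m\ge3$. Suppose that $C_{1,B}$ has a density in weak $L^{r_B}$ for every $B\subsetneq J$ with $|B|\ge2$. If $\limsup_{t\to\infty}\tau_J(C_1,t)=\infty$, then $\limsup\mathrm{TV}_T=1$. If $\tau_J(C_1,t)\to\infty$, then $\mathrm{TV}_T\to1$.*

*Proof.* Fix $R\ge1$, and define

$$E=\big\{u\in[0,1]^J:\ c_{1,J}(u)>RT^{m-1},\ \ f_B(u_B)\le T^{|B|-1}\text{ for all }B\subsetneq J,\ |B|\ge2\big\}.$$

Let $M_T=T\,C_{1,J}(E)$. Applying (1) to each $f_B$, we get

$$M_T\ge T\,C_{1,J}\{c_{1,J}>RT^{m-1}\}-K,\qquad T^m\,\mathrm{Leb}(E)\le M_T/R.\tag{3}$$

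Let $Q_T$ count the tuples in $E$ formed of one observed value from each record in $J$. Under $C_1$, it is at least the number of true rows in $E$, which is binomial with mean $p_JM_T$.

Under $C_0$, classify the tuples by the partition $\mathcal P$ of $J$ into coordinates sharing a date. Then

$$\mathbb E_0Q_T\le\sum_{\mathcal P}T^{|\mathcal P|}\int_E\prod_{B\in\mathcal P}c_{0,B}.$$

If $\mathcal P\ne\{J\}$, the product is at most $T^{m-|\mathcal P|}$ on $E$. The term $\mathcal P=\{J\}$ is at most $T^m\mathrm{Leb}(E)+K$, by (1) with $t=T^{m-1}$. Hence $\mathbb E_0Q_T\le KM_T/R+K$. By the inequalities of Markov and Chebyshev, the errors of the test $\{Q_T>p_JM_T/2\}$ sum to at most $K/R+K/M_T$.

If $\tau_J(C_1,t)\to\infty$, then $M_T\to\infty$ by (3). If $\tau_J(C_1,t_k)\to\infty$, then $M_T\to\infty$ along $T=\lfloor(t_k/R)^{1/(m-1)}\rfloor$. Since $R$ is arbitrary, both claims follow. □

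To show that nothing else can be detected, we pass to a Poisson number of rows. Let $\mathbb Y$ be the disjoint union of the cubes $[0,1]^B$, $\emptyset\ne B\subset D$. A row $x\in[0,1]^B$ contributes $\delta_x=\sum_{j\in B}\delta_{(j,x_j)}$ to the data. We use the following notation.

- For a finite measure $\mu$ on $\mathbb Y$, $\mathbf P_\mu$ is the law of $\xi=\sum\delta_x$, the sum running over a Poisson process of intensity $\mu$.
- For a signed measure $\kappa$ on $\mathbb Y$, $\kappa_J$ is the sum over $B\supset J$ of the $J$-margins of its restrictions to $[0,1]^B$.
- $\sigma$ is Lebesgue measure on the rows with one entry, and $n=qT/2$.

We also use the Mecke formula [LP17, Theorem 4.4]. For a Poisson process $N$ of intensity $\mu$ and $F\ge0$, the sum of $F(x_1,\dots,x_k,N)$ over distinct points of $N$ has expectation $\int\mathbb EF(x_1,\dots,x_k,N\cup\{x_1,\dots,x_k\})\,d\mu^{\otimes k}$.

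For a statistic $\Phi$ with values in $[0,1]$ and $u\in[0,1]^J$, put

$$\Gamma_J(u)=\sum_{B\subset J}(-1)^{|J\setminus B|}\,\mathbf E_\mu\Phi(\xi+\delta_{u_B}),$$

where $\delta_{u_\emptyset}=0$. Möbius inversion gives

$$\int\big\{\mathbf E_\mu\Phi(\xi+\delta_x)-\mathbf E_\mu\Phi\big\}\,\kappa(dx)=\sum_{J\ne\emptyset}\int\Gamma_J\,d\kappa_J.\tag{4}$$

If $\mu\ge n\sigma$, we can write $\xi=\xi'+N_1+\dots+N_d$ with independent terms, where $N_j$ is Poisson of intensity $n\,du$ on $\{j\}\times[0,1]$. For bounded $a$ on $[0,1]^J$, define

$$W_J(a)=n^{-|J|/2}\int a\ d\bigotimes_{j\in J}(N_j-n\,du).$$

By independence, $\mathbb EW_J(a)^2=\|a\|_2^2$, so $W_J$ extends to $L^2$. The first part of the next lemma is a case of the Fock space identity of [LP11].

**Lemma 3.** *Let $\mu\ge n\sigma$ and $a\in L^2([0,1]^J)$. Then*

$$\int a\,\Gamma_J=n^{-|J|/2}\,\mathbb E[\Phi(\xi)W_J(a)],\qquad\Big|\int a\,\Gamma_J\Big|\le n^{-|J|/2}\|a\|_2\,(\mathbf E_\mu\Phi)^{1/2}.\tag{5}$$

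*If moreover $|J|=2$, $\alpha>\|a\|_2$ and $b>0$, then*

$$\limsup_{n\to\infty}\mathbb E(|W_J(a)|-b)_+\le6\alpha\,e^{-b/(2\alpha)}.\tag{6}$$

*Proof.* For bounded $a$, the identity in (5) is the Mecke formula applied to each $N_j$, $j\in J$, in turn. It extends by density. The bound follows from the Cauchy–Schwarz inequality and $\Phi^2\le\Phi$.

For (6), take a singular value decomposition $a=\sum_k\alpha_k\,a_k\otimes a_k'$. The central limit theorem for the partial sums, together with the isometry, shows that $W_J(a)$ converges in law to $W=\sum_k\alpha_kG_kG_k'$, with independent standard normal $G_k,G'_k$. Since the second moments are bounded, $\mathbb E(|W_J(a)|-b)_+\to\mathbb E(|W|-b)_+$. Moreover,

$$\mathbb Ee^{|W|/(2\alpha)}\le2\prod_k\Big(1-\frac{\alpha_k^2}{4\alpha^2}\Big)^{-1/2}\le2\,(3/4)^{-1/2}<3.$$

Finally, $(x-b)_+\le2\alpha\,e^{(x-b)/(2\alpha)}$. □

The rows with one entry are enough to hide a bounded number of additional rows.

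**Lemma 4.** *Let $C_0,C_1$ be regular and $\mu_T\ge n\sigma$. Let $\kappa_T$ be positive measures on $\mathbb Y$ with $\kappa_T(\mathbb Y)\le M$ and $(\kappa_T)_J\le KTf_J\,du$ for all $J\neq\emptyset$. Then $\mathbf P_{\mu_T+\kappa_T}\triangleleft\mathbf P_{\mu_T}$.*

*Proof.* Fix $R\ge2$. Obtain $\kappa'$ from $\kappa_T$ by removing the rows $x$ for which $f_J(x_J)>RT^{|J|-1}$ for some set $J$ of entries of $x$. By (1), the mass removed is at most $KR^{-1/(d-1)}$. This also bounds the total variation distance between $\mathbf P_{\mu_T+\kappa_T}$ and $\mathbf P_{\mu_T+\kappa'}$.

The density of $\kappa'_J$ is at most $KRT^{|J|}$ and has integral at most $M$. Its squared $L^2$ norm is therefore at most $KRMT^{|J|}$. The operator

$$(S\Phi)(\xi)=M^{-1}\int\Phi(\xi+\delta_x)\,\kappa'(dx)$$

preserves $[0,1]$-valued functions. By (4) and (5), $\mathbf E_{\mu_T}S\Phi\le K_{R,M}(\mathbf E_{\mu_T}\Phi)^{1/2}$, with a constant independent of $T$.

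Suppose that $\mathbf E_{\mu_T}\Phi_T\to0$. By induction, $\mathbf E_{\mu_T}S^k\Phi_T\to0$ for every $k$. Dominated convergence gives

$$\mathbf E_{\mu_T+\kappa'}\Phi_T=e^{-\kappa'(\mathbb Y)}\sum_{k\ge0}\frac{M^k}{k!}\,\mathbf E_{\mu_T}S^k\Phi_T\longrightarrow0.$$

Thus $\limsup\mathbf E_{\mu_T+\kappa_T}\Phi_T\le KR^{-1/(d-1)}$, and we let $R\to\infty$. □

We move from $C_0$ to $C_1$ in short steps. In each step, Lemma 4 exchanges the few rows that stand out, and Lemma 3 controls all the others.

**Proposition 2.** *Let $C_0,C_1$ be regular, with $g_J\in L^2$ for every pair $J$. Then $\mathbb P^T_{C_0}$ and $\mathbb P^T_{C_1}$ are mutually contiguous.*

*Proof.* **Reduction.** Let $\mu^i$ be equal to $Tq_BC_{i,B}$ on $[0,1]^B$, so that $\mu^i_J=Tp_JC_{i,J}$. The number of nonempty rows is binomial with parameters $(T,1-q_\emptyset)$ under $\mathbb P^T_{C_i}$, and Poisson with the same mean under $\mathbf P_{\mu^i}$. Since $0<q_\emptyset<1$, these two laws are mutually contiguous, by the local limit theorem. Given this number, the data have the same law in both models. By symmetry, it is therefore enough to prove $\mathbf P_{\mu^1}\triangleleft\mathbf P_{\mu^0}$.

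Put $\mu^\theta=(1-\theta)\mu^0+\theta\mu^1$ and $\alpha=1+\max_{|J|=2}\|g_J\|_2$. By transitivity, it suffices to show that

$$\mathbf P_{\mu^{\theta+\varepsilon}}\triangleleft\mathbf P_{\mu^\theta}\qquad\text{whenever }0\le\theta<\theta+\varepsilon\le1\text{ and }\varepsilon\le\frac{q}{4\alpha d^2}.\tag{7}$$

Fix such $\theta$ and $\varepsilon$, and statistics $\Phi_T$ with $\mathbf E_{\mu^\theta}\Phi_T\to0$.

**A correction of bounded mass.** Fix $\eta\in(0,1)$. Let $\pi^i$ be the restriction of $\mu^i$ to the rows $x$ such that $f_J(x_J)>\eta T^{|J|-1}$ for some set $J$ of at least three entries of $x$. By (1), $\pi^i(\mathbb Y)\le K\eta^{-1/2}$.

Let $\rho^i$ be the measure on the rows with two entries whose density on $[0,1]^J$ is

$$\min\big(d\pi^i_J/du,\ Tc_{0,J},\ Tc_{1,J}\big).$$

Since $\pi^i_J\le Tc_{i,J}\,du$, we have $0\le\pi^i_J-\rho^i_J\le T|g_J|\,du$ for every pair $J$. Define

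$$\bar\kappa=(\pi^1-\rho^1)-(\pi^0-\rho^0),\qquad\kappa=\bar\kappa-\sum_{j\in D}\bar\kappa_{\{j\}},$$

where $\bar\kappa_{\{j\}}$ is placed on the rows whose only entry is $j$. The density of $\bar\kappa_{\{j\}}$ is at most $T+(d-1)T=dT$ in absolute value. The total mass of $|\kappa|$ is bounded in $T$, and $|\kappa|_J\le KTf_J\,du$ for all $J$.

The margins of $\Delta=\mu^1-\mu^0-\kappa$ are as follows.

(a) If $|J|=1$, then $\Delta_J=0$.

(b) If $|J|=2$, then $\Delta_J$ has density $T(p_Jg_J-e_{J,T})$, where $|e_{J,T}|\le|g_J|$ and $\|e_{J,T}\|_1=O(1/T)$. By dominated convergence, $\|e_{J,T}\|_2\to0$.

(c) If $|J|\ge3$, then $\Delta_J=(\mu^1-\pi^1)_J-(\mu^0-\pi^0)_J$. Its density is at most $Tf_J1_{\{f_J\le\eta T^{|J|-1}\}}$ in absolute value.

**Exchanging the rows that stand out.** We claim that $\mu^\theta-\varepsilon\kappa^-\ge n\sigma$. There are three kinds of rows to check.

- With at least three entries, $\kappa^-\le\pi^0\le\mu^0$ and $\varepsilon\le1-\theta$.
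- With two entries, $\kappa^-\le\rho^1$, $\mu^\theta\ge q\rho^1$ and $\varepsilon\le q$.
- With one entry, the density is at least $qT-\varepsilon dT\ge n$.

A Poisson process of intensity $\varepsilon\kappa^-$ is empty with probability bounded away from zero. Hence $\mathbf P_{\mu^\theta-\varepsilon\kappa^-}\triangleleft\mathbf P_{\mu^\theta}$. Lemma 4 allows us to add $\varepsilon\kappa^+$, and we obtain

$$\mathbf E_{\mu^\theta+\varepsilon\kappa}\Phi_T\to0.\tag{8}$$

**The other rows.** For $0\le s\le\varepsilon$, let $\mu(s)=\mu^\theta+\varepsilon\kappa+s\Delta$ and $y(s)=\mathbf E_{\mu(s)}\Phi_T$. This segment ends at $\mu(\varepsilon)=\mu^{\theta+\varepsilon}$. Both of its endpoints dominate $n\sigma$, so every $\mu(s)$ does. We differentiate termwise the series

$$y(s)=e^{-\mu(s)(\mathbb Y)}\sum_{k\geq0}\frac1{k!}\int\Phi_T(\delta_{x_1}+\dots+\delta_{x_k})\,d\mu(s)^{\otimes k},$$

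as in [MZ00]. With (4), this gives $y'(s)=\sum_J\int\Gamma_J\,d\Delta_J$, where $\Gamma_J$ is computed under $\mu(s)$.

Singletons contribute nothing, by (a). By (c), (5) and (1), a set of size $m\ge3$ contributes at most

$$KT^{1-m/2}\,(\eta T^{m-1})^{\frac{m-2}{2(m-1)}}\le K\eta^{1/4}.$$

For a pair, we use (b), (5), (6) and the inequality $\Phi W\le b\Phi+(|W|-b)_+$. For any fixed $b>0$, the contribution is at most

$$\frac2q\Big(b\,y(s)+6\alpha e^{-b/(2\alpha)}\Big)+o(1),$$

uniformly in $s$. Summing over $J$,

$$y'(s)\le\frac{d^2}q\,b\,y(s)+Ke^{-b/(2\alpha)}+K\eta^{1/4}+o(1).$$

Gronwall's lemma, (8) and the bound on $\varepsilon$ now yield

$$\limsup_{T\to\infty}\mathbf E_{\mu^{\theta+\varepsilon}}\Phi_T\le Ke^{b/(4\alpha)}\big(e^{-b/(2\alpha)}+\eta^{1/4}\big).$$

Neither $K$ nor the left-hand side depends on $\eta$ or $b$. Letting $\eta\to0$ and then $b\to\infty$ proves (7). □

The two directions combine into the general criterion.

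**Theorem 1.** *Assume Conditions 1 and 2. Let $C_0$ be a regular copula and $C_1$ any copula. Then $\mathbb P^T_{C_0}$ and $\mathbb P^T_{C_1}$ are mutually contiguous if and only if both of the following hold:*

1. *for every pair $J$, the measure $C_{1,J}-C_{0,J}$ has a square integrable density;*
2. *for every $J$ with $|J|\ge3$, the margin $C_{1,J}$ has a density in weak $L^{|J|/(|J|-1)}$.*

*Otherwise, $\limsup\mathrm{TV}_T=1$.*

*Proof.* Under 1, the bivariate densities of $C_1$ are in weak $L^2$. If 2 also holds, then $C_1$ is regular and Proposition 2 applies. If 1 fails, use Lemma 1. If 1 holds and 2 fails, apply Lemma 2 to a minimal set $J$ violating 2. □

**Remark 1.** *Missing entries play a real part in Theorem 1. Let $C_1$ have density $2$ on the set where $\lfloor2u_1\rfloor+\lfloor2u_2\rfloor+\lfloor2u_3\rfloor$ is even, and $0$ elsewhere. By Theorem 1, its unlinked records are contiguous to those of the independence copula. With complete data, however, the total number of values above $1/2$ is always even under $C_1$, and mutual contiguity fails.*

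We turn to extreme value copulas. Let $\Lambda$ be the image of $ds\,H(dw)$ under $(s,w)\mapsto(s/w_1,\dots,s/w_d)\in(0,\infty]^d$. Then

$$\Lambda\{y:\ y_j\le z_j\text{ for some }j\}=\ell(z).$$

Hence $Z=(-\log U_j)_j$ is distributed as the componentwise minimum of a Poisson process of intensity $\Lambda$.

Let $\Lambda_J$ be the $J$-margin of $\Lambda$, restricted to $(0,\infty)^J$. It is Lebesgue measure when $J$ is a singleton. If $\Lambda_J$ is absolutely continuous, it has a density $\psi_J$ that is homogeneous of degree $1-|J|$. We write $|z|=\sum_j z_j$, and we normalise Lebesgue measure on the unit simplex $\mathcal S_J$ so that $dz=s^{|J|-1}ds\,dw$ for $z=sw$.

**Definition 4.** *For $|J|=m\ge2$, put*

$$\mathcal I_J(C)=\int_{\mathcal S_J}\psi_J(w)^{m/(m-1)}dw,$$

*with $\mathcal I_J(C)=\infty$ if $\Lambda_J$ is not absolutely continuous.*

In polar coordinates,

$$\Lambda_J\{\psi_J>t\}=t^{-1/(m-1)}\,\mathcal I_J(C),\qquad\mathrm{Leb}\{\psi_J>t\}=m^{-1}t^{-r_J}\,\mathcal I_J(C).\tag{9}$$

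Suppose that the spectral measure of $C_J$ has density $h_J$ on the interior of $\mathcal S_J$. A change of variables gives $\psi_J((s/w_j)_{j})=s^{1-m}h_J(w)\prod_jw_j^2$. The first identity in (9), with $t=1$, then shows that

$$\mathcal I_J(C)=\int_{\mathcal S_J}\Big(h_J(w)^m\prod_{j\in J}w_j^2\Big)^{1/(m-1)}dw.$$

For a pair, this equals $\int_0^1\{w(1-w)A_{jk}''(w)\}^2dw$. By homogeneity, the weak condition on the copula becomes a strong one on the simplex.

**Lemma 5.** *Let $C$ be an extreme value copula and $|J|=m\ge2$.*

1. *We have $\liminf_{t\to\infty}\tau_J(C,t)\ge\mathcal I_J(C)$.*
2. *If $\mathcal I_B(C)<\infty$ for all $B\subset J$ with $|B|\ge2$, then $C_J$ has a density in weak $L^{r_J}$.*

*In particular, $C$ is regular if and only if all the $\mathcal I_J(C)$ are finite.*

*Proof.* Let $\ell_J$ be the function $\ell$ associated with $C_J$. As in [ST05], partition $J$ according to which Poisson point attains each minimum. By the Mecke formula, a partition $\mathcal P$ contributes at most $e^{-\ell_J(z)}\prod_{B\in\mathcal P}\Lambda_B(dz_B)$ to the law of $Z_J$, with equality when $\mathcal P=\{J\}$. Thus

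$$e^{-\ell_J(z)}\Lambda_J(dz)\le\mathbb P(Z_J\in dz)\le e^{-\ell_J(z)}\sum_{\mathcal P}\prod_{B\in\mathcal P}\Lambda_B(dz_B).\tag{10}$$

In these coordinates, Lebesgue measure on $[0,1]^J$ is $e^{-|z|}dz$.

For the first claim, if $\Lambda_J$ has a singular part, so does $C_J$, and $\tau_J(C,t)\to\infty$. Otherwise, (10) and $\ell_J(z)\le|z|$ give $c_J(e^{-z})\ge\psi_J(z)$ almost everywhere. Therefore

$$C_J\{c_J>t\}\ge\int e^{-|z|}\psi_J1_{\{\psi_J>t\}}dz=\int_{\mathcal S_J}\psi_J(w)\Big(1-e^{-(\psi_J(w)/t)^{1/(m-1)}}\Big)dw.$$

Multiply by $t^{1/(m-1)}$ and apply Fatou's lemma.

For the second claim, write $r=r_J$. We have $\ell_J(z)\ge\max_jz_j\ge|z|/m$. Equality throughout at some $z\ne0$ would force $\ell_J(1,\dots,1)=1$. Then $\Lambda_J$ would be a nonzero measure on the diagonal, which is excluded. By compactness of the simplex, there is $b>0$ such that

$$e^{r(|z|-\ell_J(z))}e^{-|z|}=e^{-(m\ell_J(z)-|z|)/(m-1)}\le e^{-b|z|}.$$

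By (10), $C_J$ has a density bounded by the sum over $\mathcal P$ of $e^{|z|-\ell_J(z)}\prod_{B\in\mathcal P}\psi_B(z_B)$. If $\mathcal P\ne\{J\}$, the $r$-th power of this term has integral at most

$$\prod_{B\in\mathcal P}\ \int_0^\infty e^{-bs}s^{-(|B|-1)/(m-1)}ds\int_{\mathcal S_B}\psi_B^{\,r}\,dw,$$

where the last factor is $1$ for singletons. This is finite, because $|B|<m$ and $r<r_B$.

For $\mathcal P=\{J\}$, the same computation shows that the term is in $L^r$ on $\{|z|>1\}$. On $\{|z|\le1\}$ it is at most $e\,\psi_J$, which is in weak $L^r$ by (9). □

**Remark 2.** *The logistic copula, with $\ell(z)=(\sum z_j^\gamma)^{1/\gamma}$ and $\gamma>1$, is regular. Indeed, $\psi_J$ is a multiple of $\prod_{j\in J}z_j^{\gamma-1}(\sum_{j\in J}z_j^\gamma)^{1/\gamma-|J|}$, which is bounded on $\mathcal S_J$. Nondegenerate Hüsler–Reiss copulas are also regular, since $\psi_J$ has Gaussian decay in the variables $\log(z_j/z_k)$.*

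Pairs can be handled by averaging the product of two marginal empirical processes over the scales of the upper tail. The use of the correlation between these processes in a broken sample comes from [BH05, JWX25]. Put

$$\mathbb B_j(u)=T^{-1/2}\sum_{t=1}^T1_{\{j\in O_t\}}\big(1_{\{U_{t,j}\le u\}}-u\big),$$

$$\hat A_{jk}(\lambda)=1-\frac1{p_{\{j,k\}}\log T}\int_{1/T}^1\mathbb B_j\big(e^{-(1-\lambda)s}\big)\,\mathbb B_k\big(e^{-\lambda s}\big)\,\frac{ds}{s^2}.$$

**Proposition 3.** *For every extreme value copula, every $\lambda\in(0,1)$ and $T\ge3$,*

$$\mathbb E\big(\hat A_{jk}(\lambda)-A_{jk}(\lambda)\big)^2\le\frac6{p_{\{j,k\}}^2\log T}.$$

*Proof.* Let $J=\{j,k\}$ and $L=\log T$. Let $a_s$ and $b_s$ be the centred indicators of $[0,e^{-(1-\lambda)s}]$ and $[0,e^{-\lambda s}]$. Then $\hat A_{jk}(\lambda)=1-V_T(\varphi)/p_J$, with $\varphi=L^{-1}\int_{1/T}^1a_s\otimes b_s\,s^{-2}ds$.

The quantity $\int a_s\otimes b_s\,dC_J=e^{-sA_{jk}(\lambda)}-e^{-s}$ is within $s^2/2$ of $s(1-A_{jk}(\lambda))$. The bias is thus at most $1/(2L)$.

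Next, $0\le\langle a_s,a_t\rangle\langle b_s,b_t\rangle\le(s\wedge t)^2/4$, which gives $\|\varphi\|_2^2\le1/(2L)$. Also $\|a_s\otimes b_s\|_{L^2(C_J)}\le\sqrt s$, which gives $\|\varphi\|_{L^2(C_J)}\le2\sqrt T/L$. By (2), $Var\,V_T(\varphi)\le1/L+4/L^2$, and the bound follows. □

For extreme value copulas, Theorem 1 therefore sharpens to a dichotomy along the whole sequence.

**Theorem 2.** *Assume Conditions 1 and 2. Let $C_0,C_1$ be extreme value copulas, with $\mathcal I_J(C_0)<\infty$ for all $|J|\ge2$.*

1. *If $C_0$ and $C_1$ have the same pairwise $\lambda$-FMadograms, and $\mathcal I_J(C_1)<\infty$ for all $|J|\ge3$, then $\mathbb P^T_{C_0}$ and $\mathbb P^T_{C_1}$ are mutually contiguous.*
2. *In every other case, $\mathrm{TV}_T\to1$.*

*Proof.* The functions $\nu_{jk}$ determine the bivariate margins. In the first case, both copulas are regular by Lemma 5 and $g_J=0$ for every pair, so Theorem 1 applies.

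If some $\nu_{jk}(\lambda)$ differs, Proposition 3 gives a consistent test. In the remaining case, take a minimal $J$ with $\mathcal I_J(C_1)=\infty$. Then $|J|\ge3$. By Lemma 5, the proper margins of $C_{1,J}$ satisfy the assumption of Lemma 2, and $\tau_J(C_1,t)\to\infty$. □

Both alternatives occur among copulas that share all their proper margins.

**Proposition 4.** *Let $d\ge3$, $0<\beta<1$, and let $C_0$ be logistic with $\gamma>1$. There is an extreme value copula $C_1$ with the same proper margins as $C_0$, whose density $\psi_D$ has a singularity of order $\beta$ along part of a hyperplane, and for which the following holds. A consistent test between $C_0$ and $C_1$ exists if and only if $\beta\ge1-1/d$.*

*Proof.* Let $\chi\ge0$ be smooth and homogeneous of degree $0$, positive at $(1,\dots,1)$, and compactly supported when restricted to the open simplex. Put $v(z)=z_1+\dots+z_{d-1}-(d-1)z_d$ and

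$$\Theta(z)=\chi(z)\,|z|^{\beta-d+1}\,v(z)_+^{d-\beta}.$$

The function $-\partial_1\cdots\partial_d\Theta$ is homogeneous of degree $1-d$. On the simplex, it is a positive multiple of $\chi\,v^{-\beta}1_{\{v>0\}}$ plus a bounded function supported in the support of $\chi$. Its integral in any one variable is zero, because the mixed derivative of $\Theta$ in the other variables is absolutely continuous and compactly supported along that line.

Add a small positive multiple of this function to the logistic density $\psi_D$. The result is nonnegative and homogeneous, and has the same proper margins. It therefore defines an extreme value copula $C_1$. Finally, $\mathcal I_D(C_1)<\infty$ exactly when $\beta d/(d-1)<1$, and Theorem 2 applies. □

We can now answer the opening question. Let $\mathcal E_d$ be the set of $d$-variate extreme value copulas. It is compact for the uniform distance.

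**Theorem 3.** *Assume Conditions 1 and 2, and let $\Psi:\mathcal E_d\to\mathbb R$ be continuous. The following are equivalent:*

1. *some estimator based on $\xi_T$ is consistent for $\Psi(C)$ at every $C\in\mathcal E_d$;*
2. *some estimator based on $\xi_T$ is consistent for $\Psi(C)$ at every regular $C\in\mathcal E_d$;*
3. *$\Psi(C)$ is a function of the pairwise $\lambda$-FMadograms of $C$.*

*In particular, each $\nu_{jk}(\lambda)$ can be estimated consistently, and $\nu(w)$ cannot if $w$ has at least three positive coordinates.*

*Proof.* Assume 3, and let $(\lambda_i)$ be dense in $(0,1)$. Consider the pseudo-distance

$$\sum_{j<k}\sum_i2^{-i}\big(|A_{jk}(\lambda_i)-A'_{jk}(\lambda_i)|\wedge1\big).$$

In a countable dense subset of $\mathcal E_d$, choose $\hat C_T$ minimising the pseudo-distance to $(\hat A_{jk})$ up to $1/T$. By Proposition 3, the pseudo-distance from $\hat C_T$ to $C$ tends to zero in probability. By 3 and compactness, $\Psi$ is uniformly continuous for this pseudo-distance. So $\Psi(\hat C_T)$ is consistent, which gives 1. Clearly 1 implies 2.

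Assume 2. For $C\in\mathcal E_d$ and $\gamma>1$, let $C^{(\gamma)}$ be the logistic mixture, in the sense of [FMN13], defined by

$$\ell^{(\gamma)}(z)=\int\Big(\sum_j(w_jz_j)^\gamma\Big)^{1/\gamma}H(dw).$$

Since $\ell\le\ell^{(\gamma)}\le d^{1/\gamma}\ell$, we have $C^{(\gamma)}\to C$ as $\gamma\to\infty$. When only $z_j$ and $z_k$ are nonzero, the integrand is a homogeneous function of degree one of $(w_j,w_k)$. The bivariate margins of $C^{(\gamma)}$ thus depend only on those of $C$.

Let $\psi_J^{\gamma}$ be the logistic density of Remark 2. The corresponding density for $C^{(\gamma)}$ is

$$z\mapsto\int\Big(\prod_{j\in J}w_j\Big)\,\psi_J^{\gamma}\big((w_jz_j)_{j\in J}\big)\,H(dw),$$

where the integral is over those $w$ with $w_j>0$ for all $j\in J$. By the first identity in (9) and the substitution $y_j=w_jz_j$, the $r_J$-th power of the integrand has integral

$$\Big(\prod_{j\in J}w_j\Big)^{1/(|J|-1)}\int_{\mathcal S_J}(\psi_J^{\gamma})^{r_J}$$

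over $z\in\mathcal S_J$. This is bounded in $w$. Minkowski's inequality gives $\mathcal I_J(C^{(\gamma)})<\infty$, so $C^{(\gamma)}$ is regular.

Now let $C$ and $C'$ have the same bivariate margins. By Theorem 2, $C^{(\gamma)}$ and $C'^{(\gamma)}$ give mutually contiguous records. An estimator that is consistent at both must have the same limit at both, so $\Psi(C^{(\gamma)})=\Psi(C'^{(\gamma)})$. Letting $\gamma\to\infty$ gives 3.

For the last assertion, suppose that $w_1,w_2,w_3>0$, and take

$$\ell(z)=\tfrac12\big(z_1\vee z_2+z_1\vee z_3+z_2\vee z_3\big)+\sum_{j>3}z_j,$$

$$\ell'(z)=\tfrac12\big(z_1\vee z_2\vee z_3+z_1+z_2+z_3\big)+\sum_{j>3}z_j.$$

These functions have the same bivariate margins, while $\ell'(w)-\ell(w)=\frac12\min(w_1,w_2,w_3)>0$. The continuous functional $\nu(w)$ therefore violates 3. □

**Remark 3.** *The impossibility of estimation persists when the margins or the $q_B$ are unknown, whereas our tests and estimators use them. We do not know whether Theorems 2 and 3 remain true with no missing entries, and we give no criterion for two copulas that are both irregular.*
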